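\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}
\newcommand{\MP}{\mathrm{MP}}

\title{\bf Renewal processes with mixed Poisson counts and a threshold at the fractional Poisson index one half}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The fractional Poisson (FP) distribution is mixed Poisson because the FP renewal process is a Cox process. We study the converse question: must a renewal process with mixed Poisson counts be a Cox process? For ordinary renewal processes with positive finite waiting times, the answer is yes if the count of every finite union of bounded intervals is mixed Poisson. Unions of two intervals are enough when the waiting-time distribution satisfies $\liminf_{t\downarrow0}F(t)/\sqrt t=0$. Neither the number two nor the square root can be improved. For each FP index $\kappa\in(0,1)$, we construct a non-Cox renewal process which agrees in law with the FP process on an arbitrarily long initial period and has mixed Poisson counts on all bounded intervals. For $\kappa\le1/2$ and any given $k$, this can be achieved for all unions of $k$ bounded intervals. Two related problems, on ordered and on proportional mixing variables, are also solved.
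\end{abstract}

\section{Introduction}

Overdispersed counts are commonly modeled in two ways. One may randomize the mean of a Poisson variable, which gives a mixed Poisson distribution (Grandell, 1997). One may also replace the exponential waiting times of a Poisson process by other independent and identically distributed ({\it i.i.d.}) variables, which gives a renewal count.

Let $0<\tau_1<\tau_2<\cdots$ be the partial sums of {\it i.i.d.} variables with values in $(0,\infty)$ and distribution function $F$. The associated renewal process is
\[
N(B)=\#\{n\ge1:\tau_n\in B\},\qquad N(t)=N(0,t].
\]
All renewal processes in this paper are of this kind. The fractional Poisson (FP) process of Repin and Saichev (2000) and Laskin (2003) corresponds to
\begin{equation}\label{ML}
F(t)=1-\mathcal E_\kappa(-\nu t^\kappa),\qquad \nu>0,\quad 0<\kappa\le1,
\end{equation}
where $\mathcal E_\kappa(z)=\sum_{j\ge0}z^j/\Gamma(\kappa j+1)$. In their study of FP random sums, Oliveira, Barreto-Souza and Silva (2021, Corollary 5.1) observe that the FP distribution is of both types: it is a Poisson mixture with a Mittag-Leffler mixing variable. They use this variable to define a mixed Poisson process, and ask how it is related to the FP process.

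The mixture has a structural explanation. The FP process is a Cox process, that is, a Poisson process with a random intensity measure (Meerschaert, Nane and Vellaisamy, 2011), and every count of a Cox process is mixed Poisson. The renewal processes that are Cox were determined by Kingman (1964); see also Grandell (1976), Yannaros (1988) and Du and Honnappa (2024). The Cox property concerns the joint laws of the counts, as does the moment criterion used for Hawkes processes in the recent preprint arXiv:2612.26908. For the Poisson process itself, separate counts suffice. R\'enyi (1967) proved that it is characterized by the laws of its counts on finite unions of intervals, while Moran (1967) and Sz\'asz (1970) gave point processes showing that single intervals are not enough. We know of no corresponding result for mixed Poisson counts, where the laws of the counts are not prescribed.

Our main goal is to decide whether the Cox property is the only possible reason for a renewal process to have mixed Poisson counts. We show that it is, if all finite unions of bounded intervals are tested. How many intervals are needed depends on the short waiting times. Among the renewal processes whose waiting-time law agrees with \eqref{ML} near the origin, the least sufficient number of intervals is
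\[
1\ \text{ if }\kappa=1,\qquad 2\ \text{ if }\tfrac12<\kappa<1,\qquad\text{and no finite number suffices if }0<\kappa\le\tfrac12 .
\]
The counterexamples are explicit perturbations of the FP process.

We also discuss two related problems for renewal processes in which every $N(t)$ is mixed Poisson. We show that (i) the process is Cox exactly when the mixing variables increase stochastically with $t$, and (ii) it is an FP process exactly when they are, in law, multiples of one variable. Thus the FP process is the only renewal process with the one-dimensional marginals of a deterministically time-changed mixed Poisson process.

Section \ref{sec:suff} contains the sufficient conditions for the Cox property. In Section \ref{sec:ex} we construct the perturbed FP process and deduce the threshold. The related problems are treated in Section \ref{sec:rel}.

\section{Mixed Poisson counts: Sufficient conditions for the Cox property}\label{sec:suff}

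We first recall Kingman's criterion, and then show how to verify it from the laws of separate counts.

\subsection{Renewal and Cox processes}

A hat denotes the Laplace transform of a function or a measure; for a distribution function, it denotes the transform of the associated measure. Put
\[
H(t)=E(N(t)),\qquad \phi(s)=\frac1{\widehat F(s)}-1=\frac1{\widehat H(s)},\qquad s>0 .
\]
We have $\phi(0+)=0$. Such a function is a Bernstein function, that is, the Laplace exponent of a subordinator, if and only if $\phi(s)/s$ is the transform of a measure on $[0,\infty)$ with a nonincreasing density on $(0,\infty)$; see Schilling, Song and Vondra\v cek (2012, Chapter 3).

Kingman's criterion says that $N$ is Cox if and only if $\phi$ is a Bernstein function. For sufficiency, evaluate a subordinator with exponent $\phi$ at the points of an independent unit Poisson process. The resulting increments have transform $1/(1+\phi)=\widehat F$. Given the subordinator, the resulting points form a Poisson process whose intensity is its occupation measure.

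\begin{definition}
A renewal process has property $\MP(k)$ if $N(B)$ is mixed Poisson whenever $B$ is a union of at most $k$ bounded intervals $(l,r]\subset(0,\infty)$. No relation between the mixing laws of different sets is assumed.
\end{definition}

Since $P(N(t)\ge n)\le e^{st}\widehat F(s)^n$ and $\widehat F(\infty)=0$, the counts have all exponential moments. Hence
\[
V_z(B)=E\big((1-z)^{N(B)}\big),\qquad S_z(t)=V_z((0,t]),
\]
are defined for all $z\ge0$. If $N(B)$ is mixed Poisson with mixing variable $\Lambda$, then $V_z(B)=E(e^{-z\Lambda})$. In this case $V_z(B)$ lies in $[0,1]$ and is nonincreasing in $z$. For $z\le1$, $V_z(B)$ is a void probability of a thinned process. Using $z>1$ corresponds to the inverse thinning considered by Yannaros (1988).

For bounded $B$, summing a geometric progression gives
\begin{equation}\label{tel}
1-(1-z)^{N(B)}=z\sum_{\tau_n\in B}(1-z)^{N(B\cap(\tau_n,\infty))}.
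\end{equation}
Moreover, the count at an independent exponential time is geometric, so
\begin{equation}\label{Shat}
\widehat S_z(s)=\frac{\phi(s)}{s\,(z+\phi(s))},\qquad s>0,
\end{equation}
for $0\le z\le1$. Under $\MP(1)$ both sides are analytic for $\mathrm{Re}\,z>0$, and \eqref{Shat} holds for all $z\ge0$.

\subsection{Finite unions and pairs of intervals}

\begin{theorem}\label{thm:pos}
Let $N$ be a renewal process.

\noindent (i) $N$ is Cox if and only if it has property $\MP(k)$ for every $k$.

\noindent (ii) If $\liminf_{t\downarrow0}F(t)/\sqrt t=0$, then $N$ is Cox if and only if it has property $\MP(2)$.
\end{theorem}

Both parts rest on one lemma. Fix $\delta>0$ and a smooth function $\chi\ge0$ with compact support in $(\delta,\infty)$. For $y\ge\delta$ write $X_y=(1-z)^{N(\delta,y]}$. For $r\ge0$ and $\varepsilon>0$ define
\[
J_z(r)=\int\chi(y)E(X_{y+r})\,dy,\quad
\Phi_z(r)=\int\chi(y)E\big(X_yN(y,y+r]\big)dy,\quad
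c_z(\varepsilon)=z\int_0^\varepsilon S_z(t)\,dt .
\]

\begin{lemma}\label{lem:id}
Assume $\MP(1)$. Then there is a measure $K$ on $[0,\infty)$ with $\widehat K(s)=\phi(s)/s$, and the following hold.

\noindent (i) For all $\varepsilon,z>0$, we have $H(\varepsilon)>0$ and $\varepsilon/(z^{-1}+H(\varepsilon))\le c_z(\varepsilon)\le z\varepsilon$.

\noindent (ii) As $z\to\infty$, we have $J_z=J+O(1/z)$ and $\Phi_z=\Phi+O(1/z)$ uniformly on bounded sets, where
\[
J(r)=\int_{(0,\delta]}H(dw)\int\chi(t+w-r)K(dt),\qquad
\Phi(r)=\int_{(0,r]}\{J(0)-J(r-v)\}H(dv).
\]
The function $\Phi$ is continuous and $\Phi(0)=0$.

\noindent (iii) If $\Phi\ge0$ for every choice of $\delta$ and $\chi$, then $N$ is Cox.
\end{lemma}

\begin{proof}
By \eqref{Shat}, the transforms of the positive measures $zS_z(t)dt$ converge to $\phi(s)/s$ as $z\to\infty$. The continuity theorem (Feller, 1971, Section XIII.1) gives $K$.

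(i) Subtract \eqref{tel} for $(\delta,y]$ from \eqref{tel} for $(0,y]$ and use the renewal property. This gives
\begin{equation}\label{last}
E(X_y)=S_z(y)+z\int_{(0,\delta]}S_z(y-w)H(dw),\qquad y\ge\delta .
\end{equation}
For $\delta=y$ the left side is $1$. Integrating that case over $y\in(0,\varepsilon)$, we get $\varepsilon\le(z^{-1}+H(\varepsilon))c_z(\varepsilon)$. The upper bound follows from $S_z\le1$. Finally, $c_z(\varepsilon)\le e^\varepsilon\phi(1)$ by \eqref{Shat}, so letting $z\to\infty$ shows that $H(\varepsilon)>0$.

(ii) The signed measure $zS_z(t)dt-K(dt)$ has transform $-s\widehat K(s)\widehat S_z(s)$. Its distribution function therefore equals $-K*S_z$ almost everywhere. For any smooth compactly supported $\chi_1$, integration by parts yields
\[
\Big|\int\chi_1(t)\{zS_z(t)dt-K(dt)\}\Big|=\Big|\int_0^\infty\chi_1'(t)(K*S_z)(t)\,dt\Big|\le\frac{\phi(1)^2}{z}\sup_t e^t|\chi_1'(t)| .
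\]
Apply this to $\chi_1(t)=\chi(t+w-r)$. Together with \eqref{last} and $\widehat S_z(1)\le\phi(1)/z$, it proves the assertion on $J_z$.

At each epoch $\tau>\delta$ we have $X_{\tau-}-X_\tau=zX_{\tau-}$. For each epoch $\tau\in(y,y+r]$, write $X_y$ as $X_{\tau-}$ plus the decrements of $X$ on $(y,\tau)$. Summing over these epochs gives
\[
X_yN(y,y+r]=\frac{X_y-X_{y+r}}z+\sum_{\tau_n\in(y,y+r]}(X_{\tau_n-}-X_{\tau_n})\,N(\tau_n,y+r].
\]
In expectation, the last count may be replaced by $H(y+r-\tau_n)$. The sum then becomes $\int_{(0,r]}(X_y-X_{y+r-v})H(dv)$. Hence
\[
\Phi_z(r)=\frac{J_z(0)-J_z(r)}z+\int_{(0,r]}\{J_z(0)-J_z(r-v)\}H(dv),
\]
and the assertion on $\Phi_z$ follows. The limit $\Phi$ is continuous because $J$ is smooth and the integrand vanishes at $v=r$.

(iii) If $J'(0)>0$, then $\Phi(r)<0$ for small $r$, since $H(r/2)>0$. Thus $J'(0)\le0$, that is,
\[
\int_{(0,\delta]}H(dw)\int\chi'(t+w)K(dt)\ge0 .
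\]
Keep $\chi$ fixed, divide by $H(\delta)$ and let $\delta\downarrow0$. We obtain $\int\chi'\,dK\ge0$ for every smooth $\chi\ge0$ with compact support in $(0,\infty)$. So $K$ has a nonincreasing density on $(0,\infty)$, and $\phi$ is a Bernstein function.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pos}]
A Cox process has every property $\MP(k)$. For the converses, fix $\delta$, $\chi$ and $r>0$. By Lemma \ref{lem:id}(iii), it is enough to show that $\Phi(r)\ge0$.

(i) Divide $(y,y+r]$ into $n$ equal intervals and retain each with probability $p$, independently of one another and of $N$. Let $B$ be the union of $(\delta,y]$ and the retained intervals. The epochs are distinct, so by dominated convergence the average of $V_z(B)$ tends, as $n\to\infty$, to $E(X_y(1-pz)^{N(y,y+r]})$. This limit is therefore nonincreasing in $z$. Taking $p=v/z$, we see that
\[
W(z,v)=\int\chi(y)E\big(X_y(1-v)^{N(y,y+r]}\big)dy
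\]
satisfies $W(z,v)\ge W(2z,2v)$ whenever $0<v\le z$.

For $v<1$, the function $F_v=1-S_v$ is nondecreasing, $F_v(0)=0$, and $F_v(r)\le vH(r)$. By \eqref{tel} and the renewal property,
\begin{align*}
W(z,v)&=J_z(0)-v\int\chi(y)E\Big(X_y\sum_{\tau_n\in(y,y+r]}S_v(y+r-\tau_n)\Big)dy\\
&=J_z(0)-v\Phi_z(r)+v\int_{(0,r]}\Phi_z(r-w)F_v(dw).
\end{align*}
Thus $\lim_{z\to\infty}W(z,v)=J(0)-v\Phi(r)+O(v^2)$. The inequality for $W$ gives $v\Phi(r)\ge-O(v^2)$, and we let $v\downarrow0$.

(ii) For $t\ge y$, the same two tools give
\[
V_z\big((\delta,y]\cup(t,t+\varepsilon]\big)=E(X_y)-zE\Big(X_y\sum_{\tau_n\in(t,t+\varepsilon]}S_z(t+\varepsilon-\tau_n)\Big).
\]
Integrate over $t\in(y,y+r)$ and then against $\chi(y)dy$. The result is
\[
A(z,\varepsilon)=rJ_z(0)-z\int_0^\varepsilon S_z(v)\{\Phi_z(r+\varepsilon-v)-\Phi_z(\varepsilon-v)\}dv,
\]
and it is nonincreasing in $z$ by $\MP(2)$. Since $S_z\ge0$, Lemma \ref{lem:id}(ii) shows that
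\[
A(z,\varepsilon)=rJ(0)+O(1/z)-c_z(\varepsilon)\{\Phi(r)+o(1)\}
\]
as $z\to\infty$ and $\varepsilon\to0$ in any manner.

Choose $z_1=1/(4H(\varepsilon))$ and $z_2=1/H(\varepsilon)$. By Lemma \ref{lem:id}(i),
\[
c_{z_2}(\varepsilon)-c_{z_1}(\varepsilon)\ge\frac{c_{z_2}(\varepsilon)}2\ge\frac{\varepsilon}{4H(\varepsilon)}.
\]
Dividing $A(z_1,\varepsilon)-A(z_2,\varepsilon)\ge0$ by the left side, we find that
\[
\Phi(r)\ge-O\big(H(\varepsilon)^2/\varepsilon\big)-o(1).
\]
As $H(\varepsilon)\le F(\varepsilon)/(1-F(\varepsilon))$, the right side tends to zero along a sequence $\varepsilon\downarrow0$.
\end{proof}

\section{A perturbed fractional Poisson process}\label{sec:ex}

This section shows that Theorem \ref{thm:pos} is sharp.

\begin{theorem}\label{thm:neg}
Let $\nu>0$. Suppose that either $0<\kappa\le1/2$ and $k\ge1$, or $1/2<\kappa<1$ and $k=1$. For every sufficiently large $T$, depending on $\nu$, $\kappa$ and $k$, there is a renewal process such that

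\noindent (i) its waiting times have a density, and their distribution function equals \eqref{ML} on $[0,T]$;

\noindent (ii) it is not a Cox process;

\noindent (iii) it has property $\MP(k)$.
\end{theorem}

The sets in (iii) may lie anywhere in $(0,\infty)$, and their intervals may have any lengths. Below, $C$ denotes a positive constant which may change from line to line and depends only on $\nu$, $\kappa$ and $k$. We always take $T\ge6k+5$.

\subsection{Construction}

For the FP process, $\phi(s)=s^\kappa/\nu$, and $s^\kappa$ has L\'evy density $\lambda(y)=\kappa y^{-1-\kappa}/\Gamma(1-\kappa)$. We make this density slightly negative on one interval. Hiding a small negative part of a L\'evy measure under the convolution square of the positive part is a classical device; see Linnik and Ostrovskii (1977) and Lindner, Pan and Sato (2018). Here it gives (i), while (iii) needs a different argument.

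The function $\mu_0(y)=(1-e^{-y})\lambda(y)$ is a probability density. Put $\beta=\int_T^{T+1}(1+e^{-y})\lambda(y)dy$ and
\[
\mu_+=\mu_0\,1_{(T,T+1]^c}+\beta\,1_{(T+1,T+2]},\qquad
\mu_-(y)=2e^{-y}\lambda(y)1_{(T,T+1]}(y).
\]
Then $\int(\mu_+-\mu_-)=1$ and $\mu_+\le C\mu_0$. We take $T$ so large that $\int\mu_-\le1/2$. Define
\begin{equation}\label{psi}
\begin{split}
\lambda_T(y)&=e^{-y}\lambda(y)+\mu_+(y)-\mu_-(y),\\
\psi(s)&=\int_0^\infty(1-e^{-sy})\lambda_T(y)dy=(s+1)^\kappa-\widehat\mu_+(s)+\widehat\mu_-(s).
\end{split}
\end{equation}
Thus $\lambda_T$ is obtained from $\lambda$ by moving mass $\beta$ from $(T,T+1]$ to $(T+1,T+2]$, and it is negative on $(T,T+1]$. Since the mass moves to the right, $\psi(s)\ge s^\kappa$.

\begin{proposition}\label{prop:wait}
For large $T$, $\nu/(\nu+\psi)$ is the transform of a probability density $f$. The renewal process with waiting-time density $f$ satisfies (i) and (ii) of Theorem \ref{thm:neg}.
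\end{proposition}

\begin{proof}
Let $f_0$ be the density of \eqref{ML}, so that $\widehat f_0(s)=\nu/(\nu+s^\kappa)$. Put $\rho(y)=e^{-y}f_0(y)/\nu$, which has transform $1/(\nu+(s+1)^\kappa)$ and integral less than one. Restricting the first factor to $(1,2)$ and the second to $(0,1)$ shows that $\mu_+*\rho*\mu_+\ge C^{-1}T^{-2}$ on $(T,T+1]$. Since $\mu_-\le Ce^{-T}$, the functions
\[
A=\tfrac12\,\rho*\mu_+,\qquad D=A*A-\rho*\mu_-
\]
are nonnegative for large $T$. For $s\ge0$ we have $\widehat A<1$ and $(1-\widehat A)^2-\widehat D=\widehat\rho\,(\nu+\psi)>0$. Therefore
\[
\frac\nu{\nu+\psi}=\nu\widehat\rho\,\sum_{j\ge0}\widehat D^{\,j}(1-\widehat A)^{-2j-2}.
\]
After expansion in powers of $\widehat A$, the right side is the transform of a nonnegative function $f$. Its integral is one because $\psi(0)=0$.

Comparing transforms gives $f-f_0=\nu^{-1}f*f_0*(\lambda_T-\lambda)$, which vanishes on $[0,T]$. Finally, $\psi(s)/s$ is the transform of $y\mapsto\int_y^\infty\lambda_T$, and this function is strictly increasing on $(T,T+1)$. So $\phi=\psi/\nu$ is not a Bernstein function, and the process is not Cox.
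\end{proof}

\subsection{Occupation times of the stable subordinator}

Fix a union $B$ of at most $k$ bounded intervals. Let $\sigma$ be the subordinator with exponent $s^\kappa$. Denote the density of $\sigma_x$ by $p_x(w)=x^{-1/\kappa}p_1(wx^{-1/\kappa})$, and the potential density by $u(w)=w^{\kappa-1}/\Gamma(\kappa)$. The density $p_1$ is bounded, smooth and positive on $(0,\infty)$, it increases near $0$, and $tp_1'(t)/p_1(t)\to-1-\kappa$ as $t\to\infty$ (Zolotarev, 1986, Chapter 2). Hence $tp_1(t)$ is bounded and $tp_1'(t)/p_1(t)$ is bounded below. By scaling, there is $\gamma=\gamma(\kappa)\ge1$ such that, for all $w>0$,
\begin{equation}\label{stable}
\sup_{x>0}p_x(w)\le C/w,\qquad x\mapsto x^{1-\gamma}p_x(w)\ \text{ is nonincreasing}.
\end{equation}

For a starting point $b$, let $O_s=\int_0^s1_B(b+\sigma_v)dv$. Define finite measures $Q(b,c)$ on $[0,\infty)$, for $c>b$, by requiring that
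\[
\int_b^\infty dc\int Q(b,c)(dx)\,w(c,x)=E\int_0^\infty e^{-\sigma_s}w(b+\sigma_s,O_s)\,ds
\]
for all bounded measurable $w$. The total mass of $Q(b,c)$ is $q(c-b)$, where $q(w)=e^{-w}u(w)$ is a gamma probability density.

The process $\sigma$ crosses any given positive level by a jump. By the compensation formula, the time and position of its first passage above $d$ have joint density
\[
\eta_d(x,w)=\int_0^dp_x(v)\lambda(w-v)\,dv,\qquad w>d.
\]
By the strong Markov property, if $y$ is interior to a component $(l,r]$ of $B$, then
\begin{equation}\label{rec}
Q(y,c)=\begin{cases}
e^{-(c-y)}p_x(c-y)\,dx,& c<r,\\[2pt]
\displaystyle\int_r^ce^{-(w-y)}\big(\eta_{r-y}(x,w-y)\,dx\big)*Q(w,c)\,dw,& c>r.
\end{cases}
\end{equation}
For a general $b$, let $Y$ be the position of $b+\sigma$ at its first entrance into $B$, with $Y=\infty$ if there is none. Then $Q(b,c)$ is a nonnegative multiple of the unit mass $\delta_0$ plus $E(e^{-(Y-b)}Q(Y,c);\,Y<c)$.

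Write $\omega(t)=(1+t)^{-1-\kappa}$, and let $m$ be Lebesgue measure on $[0,2]$. For $t>\alpha$, set
\[
R_t=\iint_{\alpha<b<\alpha+1,\ b<c<t}Q(b,c)\,\mu_+(t-c)\,db\,dc .
\]
The next lemma is the only place where the restriction $\kappa\le1/2$ is used.

\begin{lemma}\label{lem:R}
Suppose that $\kappa\le1/2$, or that $B$ is a single interval with left endpoint at most $\alpha$. There is $\theta=\theta(\kappa)<1$ such that, as measures,
\[
R_t\le\big\{\theta1_{\{t\le\alpha+1\}}+C\omega(t-\alpha)1_{\{t>\alpha+1\}}\big\}\delta_0+C\omega(t-\alpha)\,m+C\,m*R_t .
\]
\end{lemma}

\begin{proof}
We use the elementary bounds
\begin{equation}\label{elem}
\mu_0(d)\le C\omega(d)(1+d^{-\kappa}),\qquad (q*\mu_0)(d)\le C\omega(d),\qquad e^{-v}\omega(d-v)\le C\omega(d),
\end{equation}
valid for $0\le v<d$. The second follows from a beta integral when $d\le2$, and by splitting the convolution at $d/2$ when $d>2$.

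{\it The atom.} The total mass of $R_t$ is $\int_\alpha^{\alpha+1}(q*\mu_+)(t-b)db\le C\omega(t-\alpha)$. For $t\le\alpha+1$ it is at most $\theta=\int_0^1q*\mu_0$. We have $\theta<1$ because $q*\mu_0$ is a probability density with unbounded support. These bounds apply to the atom at zero. By \eqref{rec}, the rest of $R_t$ has a density $R_t(x)$.

{\it A uniform bound on the density.} Splitting at $v=d/2$ and using \eqref{stable}, we obtain
\[
\int_0^dp_x(v)(d-v)^{-\kappa}dv\le Cd^{-\kappa},\qquad
\eta_d(x,w)\le\lambda(w-d/2)+\frac Cd\int_{d/2}^d\lambda(w-v)\,dv .
\]
In particular, $\int_d^\infty\sup_x\eta_d(x,w)dw\le Cd^{-\kappa}$. Insert these estimates and \eqref{elem} in the two cases of \eqref{rec}. It follows that, for $l<y<\min(r,t)$, the measure $\int_y^tQ(y,c)\mu_+(t-c)dc$ has a density bounded by
\begin{equation}\label{dens}
C\omega(t-y)\{1+(t-y)^{-\kappa}+(r-y)^{-\kappa}\}.
\end{equation}
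Now let $b$ be uniform on $(\alpha,\alpha+1)$. On $(l,r)$, the density of $Y$ is at most
\[
1+\iint_{\alpha<b<\alpha+1,\ b<v<l}u(v-b)\lambda(y-v)\,db\,dv\le1+C(y-l)^{-\kappa},
\]
and the double integral is absent if $l\le\alpha$. For $w>l$, put $l'=\max(l,w-1)$. If $\kappa\le1/2$, then
\begin{align*}
E\big((w-Y)^{-\kappa};\,l<Y<\min(r,w)\big)&\le1+\int_{l'}^w\{1+C(y-l')^{-\kappa}\}(w-y)^{-\kappa}dy\\
&\le C\{1+(w-l')^{1-2\kappa}\}\le C .
\end{align*}
If $l\le\alpha$, the expectation is bounded for every $\kappa<1$, since $Y$ then has density at most one. Apply this with $w=t$ and $w=r$, and note that $e^{-(y-b)}\omega(t-y)\le C\omega(t-\alpha)$. Integrating \eqref{dens} and summing over the components of $B$, we get
\begin{equation}\label{small}
R_t(x)\le C\omega(t-\alpha),\qquad x>0 .
\end{equation}

{\it Large values of $x$.} By \eqref{rec}, $R_t(x)$ is a positive mixture of convolutions of at most $k$ functions of the form $x\mapsto p_x(w)$. Suppose that $f_1,f_2\ge0$ and that $x^{1-\gamma_i}f_i(x)$ is nonincreasing for $i=1,2$. The identity $(f_1*f_2)(x)=x\int_0^1f_1(xv)f_2(x(1-v))dv$ shows that $x^{1-\gamma_1-\gamma_2}(f_1*f_2)(x)$ is nonincreasing too. By \eqref{stable}, $x^{-k\gamma}R_t(x)$ is therefore nonincreasing. Hence
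\[
R_t(x)\le2^{k\gamma}\int_{x-1}^xR_t(x')dx',\qquad x>2 .
\]
The integral is at most the density of $m*R_t$ at $x$. We use this bound for $x>2$ and \eqref{small} for $x\le2$.
\end{proof}

\subsection{Positivity of the mixing measure}

\begin{proof}[Proof of Theorem \ref{thm:neg}]
It remains to prove (iii) for the process of Proposition \ref{prop:wait}. We first represent $N(B)$ as a signed Poisson mixture, and then show that the mixing measure is positive.

{\it Step 1: a signed mixture.} For functions $g$ on $\mathbb R$ whose values are finite signed measures on $[0,\infty)$, put
\[
Qg(b)=\int_b^\infty Q(b,c)*g(c)\,dc,\qquad P_\pm g(c)=\int_0^\infty\mu_\pm(y)g(c+y)\,dy,\qquad P=P_+-P_- .
\]
Let $g(a)=\delta_0$ for $a\ge\sup B$, and determine $g$ to the left of $\sup B$ by
\begin{equation}\label{g}
g=QPg .
\end{equation}
Since $q$ and $\mu_+-\mu_-$ have integral one, \eqref{g} also holds for $a\ge\sup B$.

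Equation \eqref{g} is a Volterra equation. On any bounded interval ending at $\sup B$, its linear part is a contraction for the norm $\sup_ae^{sa}\|g(a)\|_{\rm TV}$ when $s$ is large, because $\widehat q\,(\widehat\mu_++\widehat\mu_-)\to0$. It thus has a unique locally bounded solution, given by the Neumann series. The same reasoning applies to the other Volterra equations below.

Fix $z\ge0$, put $\zeta=\nu z$, and let $g_\zeta(a)=\int e^{-\zeta x}g(a)(dx)$. Then $g_\zeta=Q_\zeta Pg_\zeta$, where
\[
Q_\zeta w(b)=E\int_0^\infty e^{-\sigma_s-\zeta O_s}w(b+\sigma_s)\,ds .
\]
The Markov property gives the Feynman--Kac identity $Q_\zeta w=Q_0w-\zeta Q_0(1_BQ_\zeta w)$. Hence
\[
1-g_\zeta=Q_0P(1-g_\zeta)+\zeta Q_0(1_Bg_\zeta),\qquad\text{so}\qquad 1-g_\zeta=\zeta\sum_{j\ge0}(Q_0P)^jQ_0(1_Bg_\zeta).
\]
By \eqref{psi}, the kernel of the last sum has transform $1/\psi=\widehat H/\nu$ for large $s$. Therefore
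\[
1-g_\zeta(a)=z\int1_B(a+w)\,g_\zeta(a+w)\,H(dw).
\]
By \eqref{tel} and the renewal property, $a\mapsto V_z(B-a)$ solves the same Volterra equation. Consequently,
\begin{equation}\label{mix}
E\big((1-z)^{N(B)}\big)=\int e^{-\nu zx}g(0)(dx),\qquad z\ge0 .
\end{equation}
It suffices to show that $g\ge0$.

{\it Step 2: an induction from right to left.} Consider the statement
\begin{equation}\label{ind}
g\ge0\quad\text{and}\quad P_-g\le\tfrac12P_+g\qquad\text{on }[a_0,\infty).
\end{equation}
It holds for $a_0=\sup B$. Assume it for some $a_0$. By \eqref{g},
\begin{equation}\label{two}
\tfrac12QP_+g\le g\le QP_+g\qquad\text{on }[a_0,\infty).
\end{equation}
For $a\in[a_0-1,a_0)$, let $L(a)=\int_1^\infty\mu_+(y)g(a+y)dy$, which is a positive measure. In Step 3 we prove that
\begin{equation}\label{key}
P_-g(a)\le\tfrac12L(a),\qquad a\in[a_0-1,a_0).
\end{equation}
Granting this, put $h=Pg$. Then $h\ge0$ on $[a_0,\infty)$, and
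\[
h(a)=\int_0^1\mu_+(y)\,Qh(a+y)\,dy+\{L(a)-P_-g(a)\},\qquad a\in[a_0-1,a_0).
\]
On $[a_0-1,a_0)$ this is a Volterra equation with a positive kernel and a positive forcing term. Its Neumann series shows that $h\ge0$. Hence $g=Qh\ge0$ and $L\le P_+g$ there, so \eqref{ind} holds with $a_0-1$ in place of $a_0$.

{\it Step 3: proof of \eqref{key}.} Fix $a$, put $\alpha=a+T$, and define the finite positive measures
\[
G=\int_\alpha^{\alpha+1}g(t)\,dt,\qquad G'=\int_{\alpha+1}^\infty\omega(t-\alpha)g(t)\,dt .
\]
We have $P_-g(a)\le Ce^{-T}G$. It is thus enough to prove that
\begin{equation}\label{goal}
G\le CT^4L(a).
\end{equation}
Indeed, \eqref{key} then holds for all $T$ above a bound that does not depend on $B$, $a$ or $a_0$.

For $t>\alpha$ we have $t-a\le T(1+t-\alpha)$. It follows that
\begin{equation}\label{low}
\mu_+(t-c)\ge C^{-1}T^{-2}\omega(t-\alpha)\qquad\text{if }a\le c\le\alpha-1,\ t>\alpha,\ t-c\notin(T,T+1].
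\end{equation}
Taking $c=a$ gives
\begin{equation}\label{one}
G'\le CT^2L(a).
\end{equation}

Since $T-2\ge3(2k+1)$, there is an open interval $I\subset(a+1,\alpha-1)$ of length $3$ which contains no endpoint of $B$. Let $I'$ be its right two thirds. Put $\vartheta=\delta_0$ if $I\cap B=\emptyset$, and $\vartheta=m$ if $I\subset B$. For $c\in I'$,
\[
\int_{c-1}^cQ(b,c)\,db\ge C^{-1}\vartheta .
\]
Indeed, in the first case the integral is $(\int_0^1q)\delta_0$. In the second it has density $E(e^{-\sigma_x};\sigma_x<1)$, which is at least $e^{-1}P(\sigma_2<1)$ for $x\le2$.

For $b\in I$ we have $\mu_+(b-a)\ge C^{-1}T^{-2}$. For each $t>\alpha$, the bound \eqref{low} holds on a set of $c\in I'$ of length at least one. The lower bound in \eqref{two} now gives
\begin{equation}\label{via}
L(a)\ge\frac1{CT^2}\int_Ig(b)\,db\ge\frac1{CT^2}\,\vartheta*\int_{I'}dc\int_\alpha^\infty\mu_+(t-c)g(t)\,dt\ge\frac1{CT^4}\,\vartheta*(G+G').
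\end{equation}
If $I\cap B=\emptyset$, this proves \eqref{goal}.

Suppose that $I\subset B$. Lemma \ref{lem:R} applies, because when $k=1$ the left endpoint of $B$ is now smaller than $\alpha$. Integrating \eqref{two} over $(\alpha,\alpha+1)$, we get
\[
G\le\int_\alpha^\infty R_t*g(t)\,dt\le2G .
\]
The lemma therefore yields $G\le\theta G+CG'+C\,m*(G+G')$. As $\theta<1$, it follows that $G\le C\{G'+m*(G+G')\}$. Now \eqref{one} and \eqref{via} give \eqref{goal}.

By induction, $g(0)\ge0$. Taking $z=0$ in \eqref{mix} shows that $g(0)$ is a probability measure, and so $N(B)$ is mixed Poisson.
\end{proof}

We can now state the threshold announced in the introduction.

\begin{corollary}
Fix $\nu>0$ and $0<\kappa\le1$. Consider the renewal processes whose waiting-time distribution equals \eqref{ML} on some neighborhood of the origin. In this class, the least $k$ for which $\MP(k)$ implies the Cox property is $1$ if $\kappa=1$ and $2$ if $1/2<\kappa<1$. If $\kappa\le1/2$, there is no such $k$.
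\end{corollary}

\begin{proof}
We have $F(t)\sim\nu t^\kappa/\Gamma(1+\kappa)$ as $t\downarrow0$. For $\kappa<1$, the result follows from Theorems \ref{thm:pos} and \ref{thm:neg}.

Let $\kappa=1$ and assume $\MP(1)$. The measure $K$ of Lemma \ref{lem:id} has mass $\lim_{s\to\infty}\phi(s)/s=1/\nu$ at zero, and $H*K$ is Lebesgue measure. Thus $H(dt)\le\nu\,dt$, and by assumption equality holds on some interval $[0,t_0]$. The $n$-th moment of the mixing variable $\Lambda_t$ of $N(t)$ is the factorial moment $n!\,H^{*n}(t)$. Hence
\[
\pi_n\le E\big((\Lambda_t/(\nu t))^n\big)\le1,
\]
where $\pi_n$ is the probability that $n$ independent uniform points in $[0,t]$ leave no spacing longer than $t_0$. Since $\pi_n\to1$, we get $\Lambda_t=\nu t$ almost surely. So $F(t)=1-e^{-\nu t}$ for all $t$, and $N$ is a Poisson process.
\end{proof}

\begin{remark}\rm
The perturbed process has the same random-sum limit as the FP process. Indeed, $\psi(s)=s^\kappa+O(s)$ as $s\downarrow0$, so $\widehat f(sn^{-1/\kappa})^n\to e^{-s^\kappa/\nu}$. Since $\{N(t)\ge n\}=\{\tau_n\le t\}$, the ratio $N(t)/(\nu t^\kappa)$ converges in law to the Mittag-Leffler variable $U=\sigma_1^{-\kappa}$. Let the $W_j$ be {\it i.i.d.} with mean zero and variance one, and independent of $N$. Conditioning on $N(t)$ and applying the central limit theorem gives
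\[
(\nu t^\kappa)^{-1/2}\sum_{j=1}^{N(t)}W_j\overset d\longrightarrow\sqrt U\,Z,\qquad t\to\infty,
\]
where $Z$ is standard normal and independent of $U$. This is the Normal-Mittag-Leffler law of Oliveira et al.\ (2021).
\end{remark}

\section{Related problems}\label{sec:rel}

We finally ask what follows from the counts $N(t)$ alone when their mixing laws are related to one another. Throughout this section, $N$ is a renewal process and $N(t)$ is mixed Poisson with mixing variable $\Lambda_t$ for each $t>0$. By \eqref{Shat} and uniqueness of Laplace transforms in $z$,
\begin{equation}\label{expo}
\int_0^\infty se^{-st}P(\Lambda_t>x)\,dt=e^{-x\phi(s)},\qquad s>0,\quad x\ge0 .
\end{equation}

\subsection{Ordered mixing variables}

\begin{proposition}
$N$ is Cox if and only if $\Lambda_t$ is stochastically nondecreasing in $t$.
\end{proposition}

\begin{proof}
For a Cox process, $\Lambda_t$ has the law of the random intensity of $(0,t]$, which is nondecreasing. Conversely, suppose that $P(\Lambda_t>x)$ is nondecreasing in $t$. Then \eqref{expo} shows that $e^{-x\phi}$ is completely monotone for every $x>0$. This characterizes Bernstein functions (Schilling et al., 2012, Theorem 3.7).
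\end{proof}

In the examples of Section \ref{sec:ex}, therefore, the counts increase with $t$ but their mixing variables are not stochastically increasing. No Cox process has the same one-dimensional marginals.

\subsection{A single mixing variable}

The mixed Poisson process of Oliveira et al.\ (2021) has the one-dimensional marginals of the FP process after the time change $t\mapsto t^\kappa$. No other renewal process has such a companion.

\begin{proposition}
There exist a random variable $\Lambda$ and constants $a(t)$ with $\Lambda_t\overset d=a(t)\Lambda$ for all $t>0$ if and only if $N$ is an FP process with some $\nu>0$ and $0<\kappa\le1$.
\end{proposition}

\begin{proof}
For the FP process, $\Lambda_t\overset d=\nu t^\kappa U$, where $U=1$ if $\kappa=1$. For the converse, normalize so that $E(\Lambda)=1$; then $a(t)=H(t)$. Let $\xi$ be a standard exponential variable independent of $\Lambda$. By \eqref{expo}, $\phi(s)H(\xi/s)\Lambda$ is standard exponential. Hence
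\[
E\big(\{\phi(s)H(\xi/s)\}^{iy}\big)\,E(\Lambda^{iy})=\Gamma(1+iy)\ne0,\qquad y\in\mathbb R,
\]
and the law of $\phi(s)H(\xi/s)$ does not depend on $s$.

Two nondecreasing right-continuous functions of $\xi$ with the same law coincide. Thus $\phi(s)H(t/s)=\phi(1)H(t)$ for all $s,t>0$. It follows that $H(t)/H(1)$ is multiplicative and monotone, so it equals $t^\kappa$ for some $\kappa$. We have $\kappa>0$ because $H(0+)=0$, and $\kappa\le1$ because $H(t)=O(t)$ as $t\to\infty$. Therefore $\phi(s)=s^\kappa/\nu$ for some $\nu>0$, which is \eqref{ML}.
\end{proof}

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Du, X. and Honnappa, H. (2024). Renewal processes represented as doubly stochastic Poisson processes. arXiv:2409.18362.
\item Feller, W. (1971). {\it An Introduction to Probability Theory and Its Applications}, Vol.\ II, 2nd ed. Wiley.
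\item Grandell, J. (1976). {\it Doubly Stochastic Poisson Processes}. Lecture Notes in Mathematics 529, Springer.
\item Grandell, J. (1997). {\it Mixed Poisson Processes}. Chapman \& Hall.
\item Kingman, J.F.C. (1964). On doubly stochastic Poisson processes. {\it Proc. Cambridge Philos. Soc.} 60, 923--930.
\item Laskin, N. (2003). Fractional Poisson process. {\it Commun. Nonlinear Sci. Numer. Simul.} 8, 201--213.
\item Lindner, A., Pan, L. and Sato, K. (2018). On quasi-infinitely divisible distributions. {\it Trans. Amer. Math. Soc.} 370, 8483--8520.
\item Linnik, Ju.V. and Ostrovskii, I.V. (1977). {\it Decomposition of Random Variables and Vectors}. American Mathematical Society.
\item Meerschaert, M.M., Nane, E. and Vellaisamy, P. (2011). The fractional Poisson process and the inverse stable subordinator. {\it Electron. J. Probab.} 16, 1600--1620.
\item Moran, P.A.P. (1967). A non-Markovian quasi-Poisson process. {\it Studia Sci. Math. Hungar.} 2, 425--429.
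\item Oliveira, G., Barreto-Souza, W. and Silva, R.W.C. (2021). Fractional Poisson random sum and its associated normal variance mixture. arXiv:2103.08691.
\item R\'enyi, A. (1967). Remarks on the Poisson process. {\it Studia Sci. Math. Hungar.} 2, 119--123.
\item Repin, O.N. and Saichev, A.I. (2000). Fractional Poisson law. {\it Radiophys. Quantum Electron.} 43, 738--741.
\item Schilling, R.L., Song, R. and Vondra\v cek, Z. (2012). {\it Bernstein Functions: Theory and Applications}, 2nd ed. De Gruyter.
\item Sz\'asz, D. (1970). Once more on the Poisson process. {\it Studia Sci. Math. Hungar.} 5, 441--444.
\item {\it When is a Hawkes process a Cox process?} (2026). arXiv:2612.26908.
\item Yannaros, N. (1988). On Cox processes and gamma renewal processes. {\it J. Appl. Probab.} 25, 423--427.
\item Zolotarev, V.M. (1986). {\it One-dimensional Stable Distributions}. American Mathematical Society.
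\end{list}

\end{document}
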